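\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}\newcommand{\cH}{\mathcal H}\newcommand{\cQ}{\mathcal Q}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cF}{\mathcal F}
\newcommand{\sP}{\mathsf P}\newcommand{\sU}{\mathsf U}
\newcommand{\hs}{_{\mathrm{HS}}}\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\TV}{TV}\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}\DeclareMathOperator{\err}{err}

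\title{Learned Instruments Reduce Nonparametric IV Regression\\ to Gaussian White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that nonparametric instrumental variable (IV) regression, with an unknown first stage and worst-case confounding, is asymptotically equivalent to a Gaussian inverse problem with a known operator. The reduction is an algorithm that uses a single sample and learns its instruments with black-box regression. It produces an estimate of the whole structural function that is Gaussian in total variation. It also produces a quasi-posterior that satisfies a Bernstein--von Mises theorem in total variation and has calibrated credible balls. For mildly ill-posed problems we need a smoothness threshold, and that the first-stage error times the posterior spread is $o(n^{-1/2})$. Up to logarithms, both conditions are necessary for the Bernstein--von Mises theorem.
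\end{abstract}

\section{Introduction}

Instrumental variables make it possible to learn causal effects from confounded data. In the nonparametric model (NPIV) \cite{NP}, the response $y$, treatment $x$ and instrument $z$ satisfy
\begin{equation}\label{eq:npiv}
y=f_0(x)+u,\qquad \EE(u\mid z)=0 .
\end{equation}
Thus $f_0$ solves an inverse problem whose operator, $E:f\mapsto\EE(f(x)\mid z=\cdot)$, is unknown.

For linear $f_0$ and strong instruments, the large-sample theory is complete. The problem behaves like a Gaussian location problem, with covariance given by Chamberlain's bound \cite{Cham}, and the bound is attained with instruments fitted by machine learning \cite{CCL}. For nonparametric $f_0$ we have minimax rates \cite{CR,Meu,Kim}, and limit distributions for sieve estimators and for functionals \cite{Kato,CC,Kan,Shen}. To our knowledge, there is no corresponding description of the whole statistical problem.

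Wang, Zhou and Zhu \cite{WZZ} extended instrument learning to infinite dimensions. They regress draws from a Gaussian process (GP) prior on $z$ with an arbitrary learner, and build a quasi-posterior from the fitted functions. It contracts at the minimax rate if the learner's error $\xi$ is at most of order $n^{-1/2}$, which calls for a first-stage sample much larger than $n$. Their credible sets have nominal coverage in simulations, but no theorem explains this. They also leave open whether double machine learning applies to NPIV estimation, and treat model averaging only for a restricted family of priors. One question underlies these issues: \emph{with black-box instruments, is NPIV the same statistical problem as a Gaussian inverse problem in which $E$ is known?}

We give a positive answer. Let $N$ be the effective dimension of the Gaussian problem and $\eps$ its posterior standard deviation. Up to logarithms and a term for variance estimation, the following statements hold with total variation error
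\[
\sqrt N\,\eps+\sqrt n\,\xi\,\eps .
\]
\begin{itemize}
\item One estimator of $f_0$ has a Gaussian law, with the infinite-dimensional Chamberlain covariance (Theorem~\ref{thm:normal}). The Gaussian problem can be simulated from it.
\item Conversely, the Gaussian problem can simulate NPIV data under a least favourable confounder (Theorem~\ref{thm:conv}). The two problems therefore have the same attainable risks for \emph{every} bounded loss (Corollary~\ref{cor:eq}).
\item A GP quasi-posterior for the whole function agrees with the known-operator posterior (Theorem~\ref{thm:bvm}). Its credible balls and intervals are asymptotically calibrated (Corollary~\ref{cor:cov}).
\end{itemize}
The bounds are non-asymptotic and hold for every operator and instrument space. The errors may be non-Gaussian and heteroskedastic. The second term is a product rate, as in double machine learning: the requirement $\xi\lesssim n^{-1/2}$ becomes $\xi\eps\ll n^{-1/2}$. Theorem~\ref{thm:lower} shows that no method can recover the posterior without either condition.

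Three ideas drive the proofs. Regression targets are drawn from a sequence of posteriors, so that first-stage errors scale with $\eps$. One of three data folds is never used for training, and its sampling noise absorbs the cross-fitting remainders in total variation. Finally, the least favourable confounder is the error of an auxiliary GP regression.

Section~\ref{sec:setup} gives the setup. Section~\ref{sec:wn} introduces the Gaussian problem and shows that it cannot be outperformed. Section~\ref{sec:learn} learns the instruments, Section~\ref{sec:iv} states the main results, and Section~\ref{sec:rel} discusses related work. Proofs are in the appendix.

\section{Notations and Setup}\label{sec:setup}

\paragraph{Notations}
We write $\|\cdot\|$ for the norm of $\ell_2$ and the operator norm, $\|\cdot\|\hs$ for the Hilbert--Schmidt norm, and $\|\cdot\|_2$ for $L_2$ norms under the law $P$ of $(z,x)$. $\TV$ is the total variation distance. Outside the examples and Theorem~\ref{thm:lower}, constants $C$ and those hidden in $\lesssim$ depend only on the number $K\ge1$ below. Put $\Lambda=\lceil\log_2n\rceil$ and $n'=\lfloor n/(21\Lambda)\rfloor$. We assume that $n'\ge1$ and that $3$ divides $n$. A \emph{batch} consists of $n'$ observations, and is \emph{fresh} if it is disjoint from the batches used before.

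\paragraph{Problem Setup}
We use only moment conditions on the errors.

\begin{assumption}[NPIV]\label{ass:iv}
The triples $(z_i,x_i,u_i)$, $i\le n$, are i.i.d. We observe $(z_i,x_i,y_i)$, and \eqref{eq:npiv} holds. Moreover, $\sigma^2(z):=\EE(u^2\mid z)\in[1/K,K]$ and $\EE(u^4\mid z)\le K$.
\end{assumption}

The second stage is a nonzero separable reproducing kernel Hilbert space $\cH$, with measurable kernel $k_x$ and orthonormal basis $(e_j)$. Let $\phi(x)=(e_j(x))_j\in\ell_2$ and $f_\theta=\sum_j\theta_je_j$, and write $f_0=f_{\theta_0}$.

\begin{assumption}[second stage]\label{ass:h}
(i) $\sup_x\|\phi(x)\|^2\le n$, and $\sup_x\|(I-\sP)\phi(x)\|\le1/n$ for the projection $\sP$ onto the first $k<\infty$ coordinates. (ii) One of the following holds.
\begin{itemize}
\item \emph{Kernel scheme:} $\theta_0$ is fixed and $\|\theta_0\|\le1$.
\item \emph{GP scheme:} $\theta_0\sim\cN(0,I)$, that is, $f_0\sim\mathcal{GP}(0,k_x)$, independently of all $(z_i,x_i,u_i)$.
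\end{itemize}
\end{assumption}

By Dini's theorem, (i) holds for any continuous kernel on a compact set once $n$ is large. The kernel may depend on $n$, so any ball of $\cH$ fits the kernel scheme after rescaling. The two names come from \cite{WZZ}. Their GP scheme is a deterministic approximation condition, whereas ours averages over the prior, as their coverage experiments do.

\section{From IV Regression to White Noise}\label{sec:wn}

Let $\mu(z)=\EE(\phi(x)\mid z)$, so that $Ef_\theta=\ip\theta\mu$, and let $w=\sigma^{-2}$. The analogue of Chamberlain's optimal instrument is $w\mu$. Define
\[
T=\EE[w(z)\mu(z)\mu(z)^\top],\qquad \Sigma=(I+nT)^{-1}.
\]
Our benchmark is the experiment in which $E$ and $\sigma$ are known, and one observes
\begin{equation}\label{eq:wn}
\mathbb Y=\sqrt n\,\sigma^{-1}Ef_0+\mathbb W,\qquad \mathbb W\text{ white noise on }L_2(P(dz)).
\end{equation}
Its sufficient statistic is $nT\theta_0+S$ with $S\sim\cN(0,nT)$. Under the GP prior, its posterior is $\cN(\Sigma(nT\theta_0+S),\Sigma)$.

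We measure its difficulty through the unweighted covariances $\Sigma_s=(I+s\,\EE\mu\mu^\top)^{-1}$, which satisfy $K^{-1}\Sigma_n\preceq\Sigma\preceq K\Sigma_n$. Set
\[
\eps_s^2=\sup_x\phi(x)^\top\Sigma_s\phi(x),\qquad \eps=\eps_n,\qquad N=1+\Tr(I-\Sigma_n).
\]
Note that $s\eps_s^2$ increases with $s$. Jensen's inequality gives $\mu^\top\Sigma_s\mu\le\eps_s^2$, and hence $N\le1+n\eps^2$.

\begin{example}[mild ill-posedness]\label{ex:poly}
Let $e_j=\sqrt{\lambda_j}\varphi_j$, where $\lambda_j\asymp j^{-(b+1)}$ for some $b>0$, and the $\varphi_j$ are $L_2$-orthonormal with $\sup_x\sum_{j\le i}\varphi_j(x)^2\lesssim i$. Assume the link condition $\|Ef\|_2^2\asymp\sum_jj^{-2p}\ip f{\varphi_j}_2^2$. Then $\Sigma_n$ is comparable to the diagonal operator with entries $(1+nj^{-(b+2p+1)})^{-1}$. Summing over dyadic blocks gives
\[
N\asymp n^{\frac1{b+2p+1}},\qquad \eps^2\asymp n^{-\frac b{b+2p+1}} .
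\]
Thus $\eps$ is the minimax contraction rate of \cite{WZZ}. We have $N\eps^2\to0$ exactly when $b>1$, which is also assumed in their GP scheme.
\end{example}

We first show that NPIV is no easier than \eqref{eq:wn}. Fix $P$ and a function $\sigma^2$ with values in $[1/K,K]$. Let $\cQ$ be the set of laws of $(z,x,u)$ with marginal $P$ such that
\[
\EE(u\mid z)=0,\qquad \sigma^2(z)\le\EE(u^2\mid z)\le\sigma^2(z)+\min\{\eps,1\},\qquad \EE(u^4\mid z)\le13K^2 .
\]
We allow a vanishing slack in the variance because fixing it exactly would add a second moment restriction to \eqref{eq:npiv}.

\begin{theorem}[least favourable confounding; proof in Appendix~\ref{app:conv}]\label{thm:conv}
In the kernel scheme, there is a Markov kernel, not depending on $\theta_0$, that turns $\mathbb Y$ into a data set of size $n$ with the following property. Its law is within total variation
\[
C\big(\|\theta_0\|+\Lambda\sqrt N\eps+n^{-1}\big)
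\]
of a mixture, over $Q\in\cQ$, of laws of NPIV samples with structural function $f_0$.
\end{theorem}

Chen and Reiss \cite{CR} compare NPIV with the regression $y=Ef_0(z)+\text{noise}$. In that model $u$ contains $Ef_0(z)-f_0(x)$, which inflates its variance by a constant, so the comparison identifies rates only. We instead use
\[
y=f_\vartheta(x)-Ef_\vartheta(z)+Ef_0(z)+\text{noise},
\]
where $\vartheta$ is the posterior mean from a much smaller auxiliary experiment. It is close enough to $\theta_0$ to leave the variance almost unchanged, and noisy enough to reveal almost nothing new.

\section{Black-Box Instrument Learning}\label{sec:learn}

To attain the benchmark we must learn $\mu$ and $\sigma$. Given a function $h$ and a batch of pairs $(z_i,x_i)$, a regression oracle returns an estimate $\mathsf{Regress}(h)$ of $Eh$.

\begin{assumption}[regression oracle]\label{ass:reg}
For every $s\in(0,n]$ and every finite-rank covariance $V\preceq4\Sigma_s$, a draw $\omega\sim\cN(0,V)$ independent of the batch satisfies $\EE\|\mathsf{Regress}(f_\omega)-Ef_\omega\|_2^2\le\xi^2\eps_s^2$.
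\end{assumption}

This is the average-case assumption of \cite{WZZ}, required for posterior covariances as well as the prior, and measured relative to the size of the target.

\begin{example}[uniform guarantees]
Suppose a learner has mean squared error at most $\xi_0^2$ whenever $\|h\|_\infty\le1$. Clip $f_\omega$ at $2\sqrt\Lambda$ times its largest standard deviation, rescale, and apply the learner. Gaussian tails then give Assumption~\ref{ass:reg} with $\xi^2\lesssim\Lambda\xi_0^2+n^{-2}$, for every kernel. In particular, the neural network rates of \cite{SH} used in \cite[Example~4.1]{WZZ} apply if $Eh=\bar g_h\circ\Phi$ for a H\"older feature map $\Phi$, with the H\"older norm of $\bar g_h$ at most $C\|h\|_\infty$.
\end{example}

Let $\pi$ be the probability measure with density proportional to $\mu^\top\Sigma_n\mu$ with respect to $P(dz)$. It is arbitrary if $\mu=0$.

\begin{assumption}[variance oracle]\label{ass:var}
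There is a fixed probability measure $\pi'$ such that the following holds for any fixed $f_0,\tilde f$. From a batch of pairs $(z_i,y_i-\tilde f(x_i))$ we obtain a function $\hat\sigma^2$, with values in $[1/K,K]$, satisfying
$\EE\|\hat\sigma-\sigma\|_{L_2(\pi)}^2\le\tau^2+2\|\tilde f-f_0\|^2_{L_2(\pi')}$.
\end{assumption}

If $\sigma$ is an unknown constant, the triangle inequality shows that the clipped root mean squared residual works, with $\tau^2=2K^2/n'$ and $\pi'=P(dx)$. In general it suffices to estimate the conditional root mean squared residual with squared error $\tau^2/2$; then $\pi'$ is the law of $x$ when $z\sim\pi$. All our bounds are expressed through
\begin{equation}\label{eq:gamma}
\gamma^2=N\eps^2+n\xi^2\eps^2+N\tau^2+n^{-1}.
\end{equation}
Consider Example~\ref{ex:poly} with constant $\sigma$ and $\xi\lesssim n^{-a}$. Then $\gamma$ tends to zero polynomially if
\begin{equation}\label{eq:cond}
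b>1\qquad\text{and}\qquad 2a>\frac{2p+1}{b+2p+1}.
\end{equation}
Any polynomial first-stage rate therefore suffices for a smooth enough second stage.

We would like to draw the regression targets from $\cN(0,\Sigma_n)$, but $\Sigma_n$ depends on $E$. Algorithm~\ref{alg:1} starts at the prior and repeatedly doubles $s$, using the covariance learned in one round to draw the targets of the next.

\begin{algorithm}[h]
\caption{Instrument learning with posterior draws.}\label{alg:1}
\begin{algorithmic}[1]
\STATE $V\gets I$, \ $m\gets96\max\{k,\Lambda\}$
\FOR{$t=1,\dots,2\Lambda$, with $s=2^{t-2\Lambda}n$}
\STATE Draw independent $\omega_1,\dots,\omega_m\sim\cN(0,\sP)$. On one fresh batch, $\hat a_j\gets\mathsf{Regress}(f_{V^{1/2}\omega_j})$.
\STATE Let $\hat\nu(z)$ minimize $\sum_j(\hat a_j(z)-\ip{\omega_j}\nu)^2$ over $\nu$ in the range of $\sP$.
\STATE Project $\hat\nu(z)$ onto the centered ball of radius $\sup_x\|V^{1/2}\phi(x)\|$, and set $\hat\mu\gets V^{-1/2}\hat\nu$.
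\STATE On a fresh batch, $V\gets\big(I+\frac s{n'}\sum_i\hat\mu(z_i)\hat\mu(z_i)^\top\big)^{-1}$.
\ENDFOR
\STATE \textbf{return} $\hat\mu,V$
\end{algorithmic}
\end{algorithm}

\paragraph{Theoretical Results}
We measure the error of the output by
\begin{equation}\label{eq:rho}
\rho^2=n\int\|\Sigma_n^{1/2}(\hat\mu-\mu)\|^2dP+\|\Sigma_n^{1/2}V^{-1}\Sigma_n^{1/2}-I\|\hs^2 .
\end{equation}

\begin{proposition}[proof in Appendix~\ref{app:learn}]\label{prop:learn}
Let Assumptions~\ref{ass:h}(i) and \ref{ass:reg} hold, and let $c_0\in(0,1/2]$. There is an event $\cA$, determined by Algorithm~\ref{alg:1}, on which $\rho\le c_0$ and $\sup_z\|\Sigma_n^{1/2}\hat\mu(z)\|^2\le8\eps^2$. It satisfies
\[
\PP(\cA^c)\lesssim c_0^{-2}\Lambda^2\gamma^2,\qquad \EE[\rho^21_\cA]\lesssim\Lambda\gamma^2 .
\]
\end{proposition}

\section{Results for IV Regression}\label{sec:iv}

For an index set $B$, an $\ell_2$-valued instrument $a(z)$ and a covariance $V$, define the Newton step
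\[
\sU(\vartheta;B,a,V)=\vartheta+V\Big[\frac n{|B|}\sum_{i\in B}a(z_i)\big(y_i-f_\vartheta(x_i)\big)-\vartheta\Big].
\]
Algorithm~\ref{alg:2} uses it twice, first to build a pilot estimate and then to correct it. Every observation enters the final correction. The matrices involved are $k\times k$, and no minimax optimization is needed.

\begin{algorithm}[h]
\caption{Efficient IV regression with learned instruments.}\label{alg:2}
\begin{algorithmic}[1]
\STATE Split the sample into equal folds $I_1,I_2,I_3$.
\FOR{run $j=1,2$, using only batches from $I_j$}
\STATE Obtain $\hat\mu,V$ from Algorithm~\ref{alg:1}.
\STATE Start at $\tilde\theta=0$. Repeat $\Lambda$ times, on fresh batches $B$: $\tilde\theta\gets\sU(\tilde\theta;B,\hat\mu,V)$.
\STATE On a fresh batch, obtain $\hat\sigma$ from the residuals of $\tilde f=f_{\tilde\theta}$. Set $\hat w=\hat\sigma^{-2}$.
\STATE On a fresh batch, $\hat\Sigma\gets\big(I+\frac n{n'}\sum_i\hat w(z_i)\hat\mu(z_i)\hat\mu(z_i)^\top\big)^{-1}$.
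\ENDFOR
\STATE $\hat\theta_j\gets\sU(\tilde\theta;I_j,\hat w\hat\mu,\hat\Sigma)$, using run 2 for $j=1$ and run 1 for $j=2,3$.
\STATE \textbf{return} $\hat\theta=(\hat\theta_1+\hat\theta_2+\hat\theta_3)/3$, and $\hat\Sigma$ from run 1
\end{algorithmic}
\end{algorithm}

Assumptions~\ref{ass:iv}, \ref{ass:h}, \ref{ass:reg} and \ref{ass:var} are in force in Sections~\ref{sec:kernel} and \ref{sec:gp}.

\subsection{Asymptotic Equivalence in the Kernel Scheme}\label{sec:kernel}

The data may be discrete, so a total variation approximation requires randomization. Let
\[
\hat\theta^+=\hat\theta+\zeta,\qquad \zeta\sim\cN\big(0,(1-\hat\eps)\hat\Sigma^2+\hat\eps\hat\Sigma\big),\qquad \hat\eps=\min\{1,\sup_x\|\hat\Sigma^{1/2}\phi(x)\|\}.
\]

\begin{theorem}[Gaussian approximation; proof in Appendix~\ref{app:normal}]\label{thm:normal}
In the kernel scheme,
\[
\TV\big(\mathrm{Law}(\hat\theta^+),\cN(\theta_0,\Sigma)\big)\lesssim\|\theta_0\|+\Lambda\gamma,
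\qquad
\EE\TV\big(\cN(0,\hat\Sigma),\cN(0,\Sigma)\big)\lesssim\Lambda\gamma .
\]
\end{theorem}

The term $\|\theta_0\|$ is the regularization bias. To make it vanish on a ball of radius $R$, run the algorithm with the kernel $\Lambda^2k_x$. Then $\|\theta_0\|\le R/\Lambda$, while $N$ and $\eps$ grow by at most logarithmic factors.

\begin{corollary}[equivalence; proof in Appendix~\ref{app:normal}]\label{cor:eq}
Fix $P,\sigma,\cQ$ as in Section~\ref{sec:wn}. Suppose the oracle assumptions hold for each $Q\in\cQ$, with $13K^2$ in place of $K$. Consider any decision problem on $\{\|\theta\|\le r\}$, $r\le1$, with loss in $[0,1]$. Write $R_{\rm WN}(\delta,\theta)$ and $R_{\rm IV}(\delta,\theta,Q)$ for the risks in \eqref{eq:wn} and \eqref{eq:npiv}.
\begin{enumerate}
\item[(i)] For every rule $\delta$ in \eqref{eq:wn} there is a randomized rule $\delta'$, using the data only through $\hat\theta^+$, with
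$\sup_{Q\in\cQ}R_{\rm IV}(\delta',\theta,Q)\le R_{\rm WN}(\delta,\theta)+C(r+\Lambda\gamma)$ for all $\theta$.
\item[(ii)] For every rule $\delta'$ in \eqref{eq:npiv}, even one that knows $P$ and $\sigma$, there is a randomized rule $\delta$ with
$R_{\rm WN}(\delta,\theta)\le\sup_{Q\in\cQ}R_{\rm IV}(\delta',\theta,Q)+C(r+\Lambda\gamma)$ for all $\theta$.
\end{enumerate}
\end{corollary}

The variance assumption is harmless here, since returning the reference function $\sigma$ gives $\tau\lesssim\eps$. If \eqref{eq:cond} holds for the rescaled kernel, the gap tends to zero on every bounded subset of $\cH$, uniformly over losses. Exact minimax constants under truncated loss, the power of optimal tests, and the limits of adaptation are then those of the Gaussian problem.

A rule for \eqref{eq:wn} may depend on the operator, and the second bound in Theorem~\ref{thm:normal} supplies a substitute. Suppose $\sigma$ is known and, as in \cite{WZZ}, there is a separate sample of pairs $(z,x)$, here of size $n$. Compute a copy $\hat\Sigma'$ of $\hat\Sigma$ from it, which needs no outcomes. Given $\hat\Sigma'$, the law of $\hat\theta^+$ is on average within $C(r+\Lambda\gamma)$ of the fully specified model $\cN(\theta_0,\hat\Sigma')$. Hence, for \emph{any} prior on the ball, including a mixture over models, credible sets computed from this likelihood have nominal prior-averaged coverage up to that error.

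\subsection{Quasi-Bayesian Uncertainty Quantification}\label{sec:gp}

Our quasi-posterior is $\hat\Pi=\cN(\hat\theta,\hat\Sigma)$. Like that of \cite{WZZ}, it is the GP prior tilted by a quadratic function, though the quadratic differs. We compare it with
\[
\Pi^*=\cN(\bar\theta,\Sigma),\qquad \bar\theta=\Sigma\Big(nT\theta_0+\sum_{i=1}^nw(z_i)\mu(z_i)u_i\Big).
\]
This is the posterior of \eqref{eq:wn} with $S$ replaced by the efficient score, which has the same mean and covariance.

\begin{theorem}[Bernstein--von Mises; proof in Appendix~\ref{app:bvm}]\label{thm:bvm}
In both schemes, $\EE\TV(\hat\Pi,\Pi^*)\lesssim\Lambda\gamma$.
\end{theorem}

No undersmoothing is involved, and the approximation covers all measurable sets of functions at once.

\begin{corollary}[calibration; proof in Appendix~\ref{app:bvm}]\label{cor:cov}
In the GP scheme, suppose $\Lambda\gamma\to0$. For a nonzero Hilbert--Schmidt operator $H$, let $\hat r$ be the $(1-\alpha)$-quantile of $\|H(\theta-\hat\theta)\|$ under $\theta\sim\hat\Pi$. Then, uniformly in $H$ and $\alpha\in(0,1)$,
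\[
\PP\big(\|H(\theta_0-\hat\theta)\|\le\hat r\big)\to1-\alpha .
\]
\end{corollary}

This includes $L_2$ credible balls and pointwise credible intervals, the two kinds of sets examined numerically in \cite{WZZ}.

\subsection{Necessity of the Conditions}

Take $x$ uniform on $[0,1)$, $z$ uniform on $[0,1)^2$, and an independent $u\sim\cN(0,1)$. Let $(\varphi_j)$ be the Haar basis, with $\lambda_j=2^{-l(b+1)}$ on level $l\ge0$ and weight one on the constant. Let $E_0$ preserve constants and send a Haar function $\varphi$ of level $l$ to $2^{-lp-1}\varphi(z_1)$. Let $\mathcal P$ contain all laws $P$ with these marginals for which $\frac12\|E_0f\|_2\le\|Ef\|_2\le2\|E_0f\|_2$ for all $f$. This is an instance of Example~\ref{ex:poly}.

For a distribution $\Pi$ on sequences, put $\err(\Pi)=\inf_\theta\TV(\Pi,\cN(\theta,\Sigma))$. This ignores centering and is at most $\TV(\Pi,\Pi^*)$.

\begin{theorem}[proof in Appendix~\ref{app:lower}]\label{thm:lower}
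Let $b,p>0$. There are $c,C>0$ such that the following holds in either scheme, for all large $n$.
\begin{enumerate}
\item[(i)] If $b\le1$, every $\Pi$ computed from the sample has $\sup_{P\in\mathcal P}\EE\err(\Pi)\ge c$.
\item[(ii)] Let $\Pi$ be computed from the sample and at most $q$ adaptive oracle calls. Suppose $n\xi^2\eps^2\ge C\log(q+2)$, with $\eps$ computed for $E_0$. Then $\EE\err(\Pi)\ge c$ for some $P\in\mathcal P$ and some oracle satisfying $\|\mathsf{Regress}(h)-Eh\|_2\le\xi\|h\|_2$ for every $h$.
\end{enumerate}
\end{theorem}

The oracle in (ii) satisfies Assumption~\ref{ass:reg} with $2\xi$, and Algorithm~\ref{alg:2} makes polynomially many calls in this example. Thus the threshold $b>1$ is exact. Among methods with polynomially many calls, the product condition is exact up to logarithms. These claims concern Theorem~\ref{thm:bvm} and the covariance bound in Theorem~\ref{thm:normal}. We do not determine the least smoothness at which Corollary~\ref{cor:eq} alone holds.

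\section{Related Work}\label{sec:rel}

\paragraph{Causal Statistics}
Regressing GP draws with a black box, and inverting a Gaussian matrix to analyze the fits, are due to \cite{WZZ}. We use a stronger oracle assumption and more oracle calls than they do. Later work obtains rates for kernel methods \cite{Meu,BV}, and for neural features with equal sample sizes under a maximal smoothness condition \cite{Kim}. The closest distributional results use sieve first stages. Kato \cite{Kato} proves asymptotic normality of the quasi-posterior of a slowly growing vector of coefficients. Kankanala \cite{Kan} proves a Bernstein--von Mises theorem and frequentist coverage for functionals under GP priors, allowing nonlinear restrictions. Chen and Christensen \cite{CC} construct uniform bands. Cross-fitting and product rates are standard in double machine learning \cite{DML,FS}, and apply to functionals of NPIV solutions \cite{Shen}. Here they control the law of the entire function.

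\paragraph{Asymptotic Equivalence}
Equivalence with white noise was established for regression in \cite{BL}, for density estimation in \cite{Nus}, and for functional linear regression in \cite{Mei}. The use of a pilot from another part of the sample to globalize a local approximation is from \cite{Nus}. In NPIV the law of the confounder is an infinite-dimensional nuisance, which is why Corollary~\ref{cor:eq} compares worst-case risks. The nearest result we know is the one-sided comparison of \cite{CR}. Posteriors in \eqref{eq:wn} are studied in \cite{KVZ}.

\paragraph{Techniques}
Halving a ridge parameter while resampling is familiar from leverage score sampling \cite{Rudi}. Lemma~\ref{lem:clt} adapts Bonis's method for bounding Fisher information \cite{Bon}. Theorem~\ref{thm:lower}(ii) combines random signs on fine cells, as in structure-agnostic lower bounds \cite{BKW}, with a hidden direction, as in query lower bounds for principal components \cite{SER}.

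\appendix
\section{Background and Technical Lemmas}

\paragraph{Random Sequences}
A standard Gaussian sequence is not in $\ell_2$. However, its inner products with elements of $\ell_2$, and its images under Hilbert--Schmidt operators, exist as limits in probability. The same holds for all random sequences below; estimated operators differ from deterministic ones only on a fixed finite-dimensional space. The total variation distance between two such sequences is the supremum of the distances between their finite-dimensional linear images. It is thus invariant under bounded invertible operators, and dimension-free bounds carry over from finite dimensions.

Write $[d]^2=\sup_{\|h\|\le1}\EE\ip hd^2$. Cauchy--Schwarz, applied coordinate by coordinate, gives the first of the following facts. Summing over the rows of $F$ gives the second.
\begin{align}
\|\EE[ab^\top]\|\hs^2&\le\|\EE[aa^\top]\|\;\EE\|b\|^2 &&\text{for scalar or vector $b$},\label{eq:bessel}\\
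\EE\|Fd\|^2&\le\EE\|F\|\hs^2\,[d]^2&&\text{for independent $F$ and $d$}.\label{eq:hs}
\end{align}

\paragraph{Gaussian Approximation}
\begin{lemma}\label{lem:tv}
If $C_0\succeq cI$, then $\TV(\cN(a,C_1),\cN(0,C_0))\le C_c(\|a\|+\|C_1-C_0\|\hs)$.
\end{lemma}
\begin{proof}
Whiten, so that $C_0=I$. We may assume $\|C_1-I\|\hs\le1/2$. Since $t-\log(1+t)\le t^2$ for $|t|\le1/2$, the Kullback--Leibler divergence is at most $(\|a\|^2+\|C_1-I\|\hs^2)/2$. Apply Pinsker's inequality.
\end{proof}

\begin{lemma}\label{lem:clt}
Let $\eps\le1\le A$. Let $(a_i,s_i)\in\ell_2\times\mathbb R$, $i\le n_0\le n$, be i.i.d.\ with
\[
\|a_1\|^2\le An\eps^2,\quad \EE a_1a_1^\top\preceq AI,\quad \EE\|a_1\|^2\le AN,\quad \EE(s_1^4\mid a_1)\le A .
\]
Let $\zeta$ be an independent centered Gaussian sequence with covariance $\succeq(\eps/A)I$. Suppose $W=n^{-1/2}\sum_ia_is_i+\zeta$ has covariance $\succeq I/A$. Then $W$ is within total variation $C_A\sqrt\Lambda\,\gamma$ of the Gaussian with the same mean and covariance.
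\end{lemma}

\begin{proof}
The hypotheses survive orthogonal projection, so we work in finite dimensions. Constants depend on $A$. Let $X_i$ be the centered version of $n^{-1/2}a_is_i$, and put $S=\sum_iX_i$ and $\Omega=\Cov S$. Take independent copies $X_i'$, and set $D_i=X_i'-X_i$ and $M=n_0\EE[\|D_1\|^2D_1D_1^\top]$. The moment conditions give $M\preceq16A^2\eps^2\EE a_1a_1^\top$, so
\begin{equation}\label{eq:M}
\Tr M\lesssim N\eps^2,\qquad \|M\|\hs^2\lesssim N\eps^4 .
\end{equation}

\underline{(Step 1)} Let $t_0=\eps/A$, and write $\zeta=\zeta_0+\sqrt{t_0}G$ with independent Gaussian terms and $G\sim\cN(0,I)$. For $t\ge t_0$, let $W_t=S+\zeta_0+\sqrt tG$. It has a density $p_t$ and covariance $C_t\succeq\max\{1/A,t\}I$. Its divergence from $\cN(0,C_t)$ vanishes as $t\to\infty$. By de Bruijn's identity, the divergence at $t_0$ equals $\frac12\int_{t_0}^\infty\mathcal I_t\,dt$, where $\mathcal I_t=\EE\|\nabla\log p_t(W_t)+C_t^{-1}W_t\|^2$. Gaussian integration by parts gives $\nabla\log p_t(W_t)=-\EE[G\mid W_t]/\sqrt t$ and $\EE[\zeta_0\mid W_t]=\Cov(\zeta_0)\EE[G\mid W_t]/\sqrt t$. Therefore
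\begin{equation}\label{eq:score}
\nabla\log p_t(W_t)+C_t^{-1}W_t=C_t^{-1}\EE[S-\Omega G/\sqrt t\mid W_t].
\end{equation}

\underline{(Step 2)} Put $\chi_i=1\{\|D_i\|^2\le t\}$ and $L_i=\exp(\ip{D_i}G/\sqrt t-\|D_i\|^2/2t)$. Exchanging $X_i$ and $X_i'$ shows that $\EE[D_i\chi_i(\varphi(W_t)+\varphi(W_t+D_i))]=0$ for bounded $\varphi$. By the Gaussian shift formula we may replace $\varphi(W_t+D_i)$ by $L_i\varphi(W_t)$, so $\EE[D_i\chi_i(1+L_i)\mid W_t]=0$. Also $\EE[D_i\mid W_t]=-\EE[X_i\mid W_t]$. Hence
\[
\EE[X_i\mid W_t]=\EE[R_i\mid W_t],\qquad R_i=\tfrac12D_i\chi_i(L_i-1)-D_i(1-\chi_i).
\]
Given $G$, the $R_i$ are i.i.d. The expected conditional variance of their sum is at most
\[
n_0\EE\|R_1\|^2=n_0\EE\big[\tfrac14\|D_1\|^2\chi_1(e^{\|D_1\|^2/t}-1)+\|D_1\|^2(1-\chi_1)\big]\le\Tr M/t .
\]
Since $D_1$ is symmetric and $\Omega=\frac{n_0}2\EE D_1D_1^\top$, the conditional mean of $\sum_iR_i-\Omega G/\sqrt t$ is
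\[
\tfrac{n_0}2\EE\big[D_1\chi_1(L_1-1-\ip{D_1}G/\sqrt t)\mid G\big]-\tfrac{n_0}2\EE[D_1D_1^\top(1-\chi_1)]\,G/\sqrt t .
\]
The second term has mean square at most $\|M\|\hs^2/4t^3$, because $1-\chi_1\le\|D_1\|^2/t$. For the first, let $(\tilde D,\tilde\chi)$ be an independent copy of $(D_1,\chi_1)$, and set $q=\ip{D_1}{\tilde D}/t$. Its mean square is
\[
\frac{n_0^2t}4\EE[\chi_1\tilde\chi\,q(e^q-1-q)]=\frac{n_0^2t}4\EE[\chi_1\tilde\chi\,q(\sinh q-q)]\le\frac{n_0^2t}4\EE q^4\le\frac{\|M\|\hs^2}{4t^3}.
\]
Here we used symmetry, then $|q|\le1$ when $\chi_1\tilde\chi=1$, and then $\ip{D_1}{\tilde D}^4\le\|D_1\|^2\|\tilde D\|^2\ip{D_1}{\tilde D}^2$.

\underline{(Step 3)} By \eqref{eq:score} and Jensen's inequality, $\mathcal I_t\le\min\{A,1/t\}^2(\Tr M/t+\|M\|\hs^2/t^3)$. By \eqref{eq:M}, the divergence at $t_0$ is $\lesssim N\eps^2\log(e/\eps)$. This is $\lesssim\Lambda\gamma^2$ if $\eps\ge1/n$. Otherwise $N\le2$, and it is $\lesssim1/n\le\gamma^2$. Pinsker's inequality finishes the proof.
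\end{proof}

\section{Deferred Proofs: Least Favourable Confounding}\label{app:conv}

We use two simulations, neither of which depends on $\theta_0$.
\begin{enumerate}
\item[(S1)] Add an independent $\cN(0,I)$ sequence to the sufficient statistic of \eqref{eq:wn}, and multiply by $\Sigma$. The result has law $\cN(\theta_0-\Sigma\theta_0,\Sigma)$, which is within $\|\theta_0\|$ of $\cN(\theta_0,\Sigma)$.
\item[(S2)] Let $H=A^\top A$ and $\chi\sim\cN(\theta_0,(I+H)^{-1})$. Adding independent noise $\cN(0,I-A(I+H)^{-1}A^\top)$ to $A\chi$ produces exactly $\cN(A\theta_0,I)$.
\end{enumerate}

\begin{proof}[Proof for Theorem~\ref{thm:conv}]
Let $\lambda=16K\Lambda\eps$. We may assume $\lambda\le1$, as otherwise the bound is trivial. Put $H_0=\lambda nT$ and $\Sigma'=(I+H_0)^{-1}$. Draw $Y_0\sim\cN(H_0^{1/2}\theta_0,I)$, and let $\vartheta=\Sigma'H_0^{1/2}Y_0$ and $h=f_\vartheta-f_0$.

Since $\Sigma'\preceq K\Sigma_n/\lambda$, we have $\phi^\top\Sigma'\phi\le\eps/(16\Lambda)$. This also bounds both the squared mean and the variance of the Gaussian variable $h(x)$. Let $\bar h$ be $h$ clipped to $[-\sqrt\eps,\sqrt\eps]$. Gaussian tails give $\EE(h(x)-\bar h(x))^2\lesssim e^{-9\Lambda/2}\le n^{-4}$ for every $x$.

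Given $Y_0$, let $Q$ be the law defined by $(z,x)\sim P$ and
\[
u=\bar h(x)-E\bar h(z)+\sigma(z)G,
\]
with an independent $G\sim\cN(0,1)$. Given $z$, this has mean zero, variance in $[\sigma^2,\sigma^2+\eps]$, and fourth moment at most $3K^2+6K+4$. So $Q\in\cQ$, and averaging over $Y_0$ defines the mixture.

Given $Y_0$ and the design, replacing $\bar h$ by $h$ only shifts the mean of a Gaussian vector. It changes the mixture by at most $C(n\cdot n^{-4})^{1/2}$ in total variation. After the replacement,
\[
y_i=f_\vartheta(x_i)-Ef_\vartheta(z_i)+\big[\ip{\theta_0}{\mu(z_i)}+\sigma(z_i)G_i\big].
\]
Given the design, these data are a known function of $Y_0$ and the bracketed terms. After the latter are divided by $\sigma(z_i)$, they form with $Y_0$ an observation $\cN(A\theta_0,I)$, where
\[
A^\top A=H=\lambda nT+\sum_iw(z_i)\mu(z_i)\mu(z_i)^\top .
\]
Our Markov kernel draws the design from $P^n$, applies (S1), feeds the result to (S2), and computes the $y_i$.

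It remains to compare $\cN(\theta_0,\Sigma)$ with $\cN(\theta_0,(I+H)^{-1})$. By Lemma~\ref{lem:tv}, their distance is $\lesssim\|\Sigma^{1/2}(H-nT)\Sigma^{1/2}\|\hs$. The expectation of this norm is at most
\[
\lambda\|I-\Sigma\|\hs+\big(n\,\EE[w^2\|\Sigma^{1/2}\mu\|^4]\big)^{1/2}\lesssim\lambda\sqrt N+\eps\sqrt N\lesssim\Lambda\sqrt N\eps .\qedhere
\]
\end{proof}

\section{Deferred Proofs: Instrument Learning}\label{app:learn}

\begin{proof}[Proof for Proposition~\ref{prop:learn}]
Let $s_t=2^{t-2\Lambda}n$, and let $V_t$ be the covariance after round $t$. Define $\rho_t$ by \eqref{eq:rho}, using $s_t$ and the output of that round. Call its first term $\eta_t^2$. Let $\cA_t=\{\rho_1,\dots,\rho_t\le c_0\}$, with $\cA_0$ the sure event. On $\cA_t$ we have $\frac12\Sigma_{s_t}\preceq V_t\preceq2\Sigma_{s_t}$. For $t\ge1$ this follows from $\rho_t\le1/2$, and for $t=0$ from $s_0\|\EE\mu\mu^\top\|\le1$.

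Condition on the rounds before $t$, with $\cA_{t-1}$ holding. Write $s=s_t$ and $V=V_{t-1}$. Since $\Sigma_s\preceq\Sigma_{s/2}\preceq2\Sigma_s$, we have $\frac12\Sigma_s\preceq V\preceq4\Sigma_s$. So Assumption~\ref{ass:reg} applies to the targets. The projection radius is at most $2\eps_s$, which gives $\|\Sigma_s^{1/2}\hat\mu\|^2\le8\eps_s^2$.

The operator $V$ commutes with $\sP$ and is the identity on its null space. Put $\nu=\sP V^{1/2}\mu$. This vector lies in the projection ball, and $Ef_{V^{1/2}\omega_j}=\ip{\omega_j}\nu$. The smallest singular value of an $m\times k$ standard Gaussian matrix is below $\sqrt m-\sqrt k-r$ with probability at most $e^{-r^2/2}$ \cite[Theorem II.13]{DS}. With our $m$, it is at least $\sqrt m/2$ outside an event of probability $n^{-3}$. In that case
\[
\|\hat\nu(z)-\nu(z)\|^2\le\frac4m\sum_j\big(\hat a_j(z)-\ip{\omega_j}{\nu(z)}\big)^2\quad\text{for all }z .
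\]
On the exceptional event the left side is at most $16\eps_s^2\le16n$. Moreover, $\|\Sigma_s^{1/2}(\hat\mu-\mu)\|^2\le2\|\hat\nu-\nu\|^2+2n^{-2}$. Using $s\eps_s^2\le n\eps^2$, we obtain
\[
\EE\eta_t^2\le8s\xi^2\eps_s^2+34/n\lesssim\gamma^2 .
\]

Now also condition on $\hat\mu$, and suppose $\eta_t\le1$. Put $a=\sqrt s\,\Sigma_s^{1/2}\mu$ and $\hat a=\sqrt s\,\Sigma_s^{1/2}\hat\mu$. Then $\EE aa^\top=I-\Sigma_s$ has norm at most $1$ and trace at most $N$, and
\[
\Sigma_s^{1/2}V_t^{-1}\Sigma_s^{1/2}-I=\frac1{n'}\sum_i\hat a(z_i)\hat a(z_i)^\top-\EE aa^\top .
\]
By \eqref{eq:bessel}, the mean of this operator has Hilbert--Schmidt norm at most $3\eta_t$. Its variance is at most $\EE\|\hat a\|^4/n'\le8n\eps^2(\sqrt N+1)^2/n'\lesssim\Lambda N\eps^2$.

Since $\PP(\eta_t>1)\le\EE\eta_t^2$, it follows that $\EE[\min\{\rho_t^2,1\}1_{\cA_{t-1}}]\lesssim\Lambda\gamma^2$. Take $\cA=\cA_{2\Lambda}$. Markov's inequality and a union bound over the rounds complete the proof.
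\end{proof}

\section{Deferred Proofs: IV Regression}

\subsection{Notations and a Linear Expansion}

We may assume that $\Lambda\gamma$ is below a small constant, since otherwise the bounds are trivial. In particular $\eps\le1$. Define
\[
\psi=\Sigma^{1/2}\phi,\qquad g=\sqrt n\,\Sigma^{1/2}\mu,\qquad \hat g=\sqrt n\,\Sigma^{1/2}\hat\mu,\qquad \Gamma=\EE[wgg^\top]=I-\Sigma .
\]
Let $S_j=n^{-1/2}\sum_{i\in I_j}w(z_i)g(z_i)u_i$, which has covariance $\Gamma/3$. For each run, let $\Delta=\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}-I$. Define remainders $r_j$ by
\begin{equation}\label{eq:exp}
\Sigma^{-1/2}(\hat\theta_j-\theta_0)=3S_j-\Sigma^{1/2}\theta_0+r_j .
\end{equation}

\begin{lemma}\label{lem:exp}
There is an event $\cB$, determined by the two runs, with $\PP(\cB^c)\lesssim\Lambda^2\gamma^2$, on which $\|\Delta\|\hs\le1/2$ in both runs. For both runs and all $j$,
\[
\EE[(\|\Delta\|\hs^2+\|r_j\|^2)1_\cB]\lesssim\Lambda^2\gamma^2 .
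\]
In the kernel scheme we may also require $\|\tilde f-f_0\|_\infty\le1$ on $\cB$.
\end{lemma}

\begin{proof}
Fix a run and condition on its execution of Algorithm~\ref{alg:1}, which is independent of $\theta_0$ and of all unused triples $(z_i,x_i,u_i)$. Suppose $\cA$ holds. Then, with constants not depending on $c_0$,
\begin{equation}\label{eq:G}
\|\psi\|\lesssim\eps,\qquad \|g\|+\|\hat g\|\lesssim\sqrt n\,\eps,\qquad \int\|\hat g-g\|^2dP\lesssim\rho^2 .
\end{equation}
Moreover, $\int gg^\top dP$ and $\int\hat g\hat g^\top dP$ have norm $\lesssim1$ and trace $\lesssim N$.

Consider a step with instrument $\tilde w\hat\mu$ and covariance $(I+\tilde H)^{-1}$. Put $\tilde\Gamma=\Sigma^{1/2}\tilde H\Sigma^{1/2}$, $J=(\Sigma+\tilde\Gamma)^{-1}$ and $d=\Sigma^{-1/2}(\theta_0-\vartheta)$. Substituting $y_i-f_\vartheta(x_i)=u_i+\ip{\psi(x_i)}d$ gives the identity
\begin{equation}\label{eq:id}
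\Sigma^{-1/2}(\sU(\vartheta)-\theta_0)=J\Big[Fd+\frac{\sqrt n}{|B|}\sum_B\tilde w\hat gu-\Sigma^{1/2}\theta_0\Big],
\qquad F=\frac{\sqrt n}{|B|}\sum_B\tilde w\hat g\psi^\top-\tilde\Gamma .
\end{equation}
We will use $\EE(\sqrt n\,\psi\mid z)=g$.

\underline{(Step 1: the pilot)} Here $\tilde w=1$ and $\tilde H=V^{-1}-I$. So $J$ is fixed, $\|J\|\lesssim1$, and $\|\tilde\Gamma-\int gg^\top dP\|\hs\lesssim\rho$. By \eqref{eq:bessel} and \eqref{eq:G}, $\EE\|F\|\hs^2\lesssim\rho^2+\Lambda N\eps^2$. The batch is fresh, so \eqref{eq:hs} and \eqref{eq:id} show that the next error $d'$ satisfies
\[
[d']^2\le C(\rho^2+\Lambda N\eps^2)[d]^2+C\Lambda .
\]
Choose $c_0$, depending only on $K$, so that the coefficient of $[d]^2$ is at most $1/4$. Initially $[d]^2\le\|\Sigma^{-1}\|\lesssim n^2\le4^\Lambda$. Hence the last two iterates satisfy $[d]^2\lesssim\Lambda$. From now on $d$ denotes the final error. We have shown that
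\begin{equation}\label{eq:pilot}
[d]^2\lesssim\Lambda,\qquad \sup_x\EE(\tilde f(x)-f_0(x))^2\lesssim\Lambda\eps^2 .
\end{equation}
In the kernel scheme, \eqref{eq:id} at the last step also gives $\EE\|d\|^2\lesssim\Lambda N$. Therefore $\EE\|\tilde f-f_0\|_\infty^2\lesssim\Lambda N\eps^2$.

\underline{(Step 2: the covariance)} Put $\kappa^2=\rho^2+N\tau^2+\Lambda N\eps^2$ and $\varsigma^2=\int(\hat w-w)^2\|g\|^2dP$. Assumption~\ref{ass:var} and \eqref{eq:pilot} give $\EE\varsigma^2\lesssim\kappa^2$. In the final step $\tilde w=\hat w$, and $\tilde\Gamma$ is the average of $\hat w\hat g\hat g^\top$ over a fresh batch $B'$. Thus $J=(I+\Delta)^{-1}$ and
\begin{equation}\label{eq:Delta}
\Delta=\tilde\Gamma-\Gamma=\Big(\tilde\Gamma-\!\int\hat w\hat g\hat g^\top dP\Big)+\int\hat w\hat g(\hat g-g)^\top dP+\int(\hat w-w)\hat gg^\top dP+\int w(\hat g-g)g^\top dP .
\end{equation}
The first term has mean square $\lesssim\int\|\hat g\|^4dP/n'\lesssim\Lambda N\eps^2$. By \eqref{eq:bessel}, the others have Hilbert--Schmidt norms $\lesssim\rho$, $\varsigma$ and $\rho$. So $\EE\|\Delta\|\hs^2\lesssim\kappa^2$.

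\underline{(Step 3: the remainder)} Let $I_j$ be a fold evaluated with this run, and put $a=\Sigma^{1/2}\theta_0$, so that $[a]\le1$. By \eqref{eq:id},
\[
(I+\Delta)r_j=Fd+\frac3{\sqrt n}\sum_{I_j}(\hat w\hat g-wg)u-3\Delta S_j+\Delta a .
\]
The second term has mean square $\lesssim\rho^2+\EE\varsigma^2\lesssim\kappa^2$. The third has mean square $\lesssim\kappa^2$ by \eqref{eq:hs}. For the other two, we must allow $\hat w$ to depend on $d$ and $a$.

Given $(d,\hat w)$, the samples $I_j$ and $B'$ are fresh, and $Fd$ has mean $\int\hat w\hat g\ip{g-\hat g}d\,dP$. By \eqref{eq:bessel} and a variance bound, its conditional mean square is at most a constant times
\[
\int\ip{g-\hat g}d^2dP+\int\|\hat g\|^2\Big(\ip\psi d^2+\frac{\ip{\hat g}d^2}{n'}\Big)dP .
\]
This no longer involves $\hat w$. Its expectation is $\lesssim[d]^2(\rho^2+\Lambda N\eps^2)\lesssim\Lambda\kappa^2$.

Now apply the terms of \eqref{eq:Delta} to $a$. The same argument bounds the mean squares of the first two by $C\kappa^2$, and \eqref{eq:hs} does so for the fourth. By \eqref{eq:bessel}, the third has squared norm at most a constant times
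\[
\int(\hat w-w)^2\ip ga^2dP\le4\Lambda\varsigma^2+K^2\int\big(\ip ga^2-4\Lambda\|g\|^2\big)_+dP .
\]
The last integral is zero in the kernel scheme. In the GP scheme, Gaussian tails bound its expectation by $Ce^{-\Lambda}\int\|g\|^2dP\lesssim\eps^2$. Altogether, $\EE\|(I+\Delta)r_j\|^2\lesssim\Lambda\kappa^2$.

Finally, remove the conditioning. Proposition~\ref{prop:learn} gives $\EE[\kappa^21_\cA]\lesssim\Lambda\gamma^2$. Let $\cB$ be the event that, in both runs, $\cA$ holds, $\|\Delta\|\hs\le1/2$ and, in the kernel scheme, $\|\tilde f-f_0\|_\infty\le1$. Markov's inequality bounds $\PP(\cB^c)$, and $\|J\|\le2$ on $\cB$.
\end{proof}

\subsection{Proofs for Theorem~\ref{thm:normal} and Corollary~\ref{cor:eq}}\label{app:normal}

\begin{proof}[Proof for Theorem~\ref{thm:normal}]
Let $\Delta$ and $J=(I+\Delta)^{-1}=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ refer to run 1. On $\cB$ we have $\|J-I\|\hs\le2\|\Delta\|\hs$, so the second claim follows from Lemmas~\ref{lem:tv} and \ref{lem:exp}.

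For the first claim, put $\zeta'=\Sigma^{-1/2}\zeta$. By \eqref{eq:exp},
\[
\Sigma^{-1/2}(\hat\theta^+-\theta_0)=S_1+S_2+\underbrace{\tfrac13(r_1+r_2)-\Sigma^{1/2}\theta_0}_{e}+\underbrace{S_3+\tfrac13r_3+\zeta'}_{W}.
\]
Let $\cF$ be generated by the first two folds and the randomness of both runs. Since $I_3$ is never used for training, $S_1,S_2,e$ and $\cB$ are $\cF$-measurable. We show that $W$ is nearly Gaussian given $\cF$.

On $\cB$ we have $\hat\eps\asymp\eps$. The conditional covariance of $\zeta'$ is $\Xi=(1-\hat\eps)J\Sigma J+\hat\eps J\succeq\frac23\hat\eps I$. It satisfies
\[
\|\Xi-\Sigma\|\hs=\|(1-\hat\eps)(J\Sigma J-\Sigma)+\hat\eps(J-I)+\hat\eps\Gamma\|\hs\lesssim\|\Delta\|\hs+\eps\sqrt N .
\]
Let $\bar r^2=\EE(\|r_3\|^2\mid\cF)$ and $\delta=\bar r+\|\Delta\|\hs+\eps\sqrt N$. Then $\EE[\delta1_\cB]\lesssim\Lambda\gamma$. At the cost of probability $C\Lambda\gamma$, restrict to the part of $\cB$ where $\delta$ is below a small constant.

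The conditional mean of $W$ has norm at most $\delta$. By \eqref{eq:bessel}, its conditional covariance is within $C\delta$, in Hilbert--Schmidt norm, of
\[
\Gamma/3+\Sigma=I-\tfrac23\Gamma\succeq I/3 .
\]
In particular, it is $\succeq I/6$. By \eqref{eq:id}, $S_3+r_3/3$ equals an $\cF$-measurable vector plus
\[
n^{-1/2}\sum_{i\in I_3}J\hat w(z_i)\hat g(z_i)\,\big(u_i+f_0(x_i)-\tilde f(x_i)\big).
\]
The bounds in and after \eqref{eq:G}, together with $\|\tilde f-f_0\|_\infty\le1$, verify the hypotheses of Lemma~\ref{lem:clt}. That lemma and Lemma~\ref{lem:tv} show that the conditional law of $W$ is within $C(\delta+\sqrt\Lambda\gamma)$ of $\cN(0,I-\frac23\Gamma)$.

By Lemma~\ref{lem:tv} again, shifting this Gaussian by $e$ moves it by at most $C\|e\|$, and $\EE[\|e\|1_\cB]\lesssim\|\theta_0\|+\Lambda\gamma$. Integrating over $\cF$, the whitened error is within $C(\|\theta_0\|+\Lambda\gamma)$ of $S_1+S_2+G$, where $G\sim\cN(0,I-\frac23\Gamma)$ is independent of $S_1+S_2$. This sum has mean zero and covariance $I$. A second application of Lemma~\ref{lem:clt} replaces it by $\cN(0,I)$.
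\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:eq}]
For $Q\in\cQ$, let $w_Q,\Sigma_Q$ be defined by its conditional variance. Then $|w_Q-w|\lesssim\eps$, so \eqref{eq:bessel} gives $\|\int(w_Q-w)gg^\top dP\|\hs\lesssim\eps\sqrt N$. By Lemma~\ref{lem:tv}, $\cN(\theta,\Sigma_Q)$ is within $C\gamma$ of $\cN(\theta,\Sigma)$. For (i), apply (S2) to $\hat\theta^+$ with $A\theta=\sqrt n\,\sigma^{-1}Ef_\theta$, and then apply $\delta$. Theorem~\ref{thm:normal} bounds the change in risk. For (ii), apply $\delta'$ to the data simulated in Theorem~\ref{thm:conv}. The risk under a mixture over $\cQ$ is at most the supremum over $\cQ$.
\end{proof}

\subsection{Proofs for Theorem~\ref{thm:bvm} and Corollary~\ref{cor:cov}}\label{app:bvm}

Put $v=S_1+S_2+S_3-\Sigma^{1/2}\theta_0=\Sigma^{-1/2}(\bar\theta-\theta_0)$ and $r=(r_1+r_2+r_3)/3$.

\begin{proof}[Proof for Theorem~\ref{thm:bvm}]
By \eqref{eq:exp}, the map $\theta\mapsto\Sigma^{-1/2}(\theta-\bar\theta)$ sends $\Pi^*$ to $\cN(0,I)$ and $\hat\Pi$ to $\cN(r,(I+\Delta)^{-1})$. Apply Lemmas~\ref{lem:tv} and \ref{lem:exp}.
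\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:cov}]
Let $A=\Sigma^{1/2}H^\top H\Sigma^{1/2}$, and scale $H$ so that $\|A\|\hs=1$. With $q(v)=\ip v{Av}$, we have $\|H(\hat\theta-\theta_0)\|^2=q(v+r)$. In the GP scheme $v$ has covariance $\Gamma+\Sigma=I$, so $\EE\|Av\|^2=1$. Hence
\[
|q(v+r)-q(v)|\le2\|Av\|\|r\|+\|r\|^2\to0\quad\text{in probability.}
\]
Let $\zeta\sim\cN(0,\eps\Gamma)$ be independent of $v$. Then $\EE\ip{Av}\zeta^2\le\eps$ and $\EE q(\zeta)\le\eps\|\Gamma\|\hs\lesssim\gamma$. So $q(v+\zeta)-q(v)\to0$ in probability as well.

The Gaussian component $\zeta-\Sigma^{1/2}\theta_0$ has covariance $\Sigma+\eps\Gamma\succeq\eps I$, and $v+\zeta$ has covariance $I+\eps\Gamma$. By Lemmas~\ref{lem:clt} and \ref{lem:tv}, $v+\zeta$ is within $o(1)$ of $G\sim\cN(0,I)$ in total variation.

A quadratic polynomial in Gaussian variables with variance $2$, such as $q(G)$, lies in any interval of length $t$ with probability at most $C\sqrt t$ \cite{CW}. Thus the distribution functions of $q(v+r)$ and $q(G)$ are uniformly close. Finally, $\TV(\cN(0,\hat\Sigma),\cN(0,\Sigma))\to0$ in probability, by Lemmas~\ref{lem:tv} and \ref{lem:exp}. With probability tending to one, $\hat r^2$ therefore lies between the deterministic quantiles of $q(G)$ of levels $1-\alpha\pm o(1)$. No bound depends on $H$ or $\alpha$.
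\end{proof}

\section{Deferred Proofs: Lower Bounds}\label{app:lower}

We prove Theorem~\ref{thm:lower}. To realize $E_0$, draw an integer $L\ge0$ with $\PP(L>l)=2^{-lp-1}$. Let $x$ be uniform on the dyadic interval of length $2^{-L}$ containing $z_1$. The resulting conditional density $p_0(x\mid z)$ is at least $\PP(L=0)=1/2$.

For a level $l$, put $D=2^l$, $\lambda=D^{-(b+1)}$ and $\varrho=D^{-p}/2$. Take the largest $l$ with $n\lambda\varrho^2\ge1$. Then $n\lambda\varrho^2\asymp1$ and $\eps^2\asymp D\lambda$. Relabel the Haar functions of this level as $\varphi_1,\dots,\varphi_D$. They have disjoint supports and height $\sqrt D$. The law of the responses given the design does not depend on $P$, so it suffices to compare designs.

To remove the centering, let $\nu(\Pi)$ be the law of the level-$l$ coordinates of $(\theta-\theta')/\sqrt2$, for independent $\theta,\theta'\sim\Pi$. Let $\nu_P$ be the level-$l$ marginal of $\cN(0,\Sigma)$. Then
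\begin{equation}\label{eq:sym}
\TV(\nu(\Pi),\nu_P)\le2\err(\Pi).
\end{equation}

\paragraph{Proof for (i)}
Let $\omega$ be a symmetric $D\times D$ matrix with zero diagonal and other entries $\pm1$. For a constant $\beta\in(0,1/2]$ and $a=\beta\varrho/D$, set
\[
p_\omega(x\mid z)=p_0(x\mid z)+a\sum_{i,j}\omega_{ij}\varphi_i(z_1)\varphi_j(x).
\]
The perturbation is at most $aD\le1/4$ in absolute value and preserves the marginals. The operator changes only on level $l$, where its matrix $A_\omega=\varrho I+a\omega$ has eigenvalues in $[\varrho/2,3\varrho/2]$. So these laws belong to $\mathcal P$.

Flipping one of the $\binom D2$ signs gives a Kullback--Leibler divergence between samples of at most
\[
4n\iint(p_\omega-p_{\omega'})^2=32na^2\lesssim\beta^2D^{b-1}.
\]
Since $b\le1$, a small $\beta$ makes neighbouring laws at most $1/2$ apart in total variation. Assouad's lemma \cite[Theorem 2.12]{Tsy} then shows that every estimator has $\max_\omega\EE\,\mathrm{Ham}(\hat\omega,\omega)\ge\frac14\binom D2$, where $\mathrm{Ham}$ counts the differing signs above the diagonal.

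The Gaussian $\nu_\omega$ has precision matrix $I+n\lambda A_\omega^2$, with eigenvalues in $[1,C]$. For symmetric $A,A'\succeq\varrho I/2$, the identity $\Tr[(A^2-A'^2)(A-A')]=\Tr[(A+A')(A-A')^2]$ implies $\|A^2-A'^2\|\hs\ge\varrho\|A-A'\|\hs$. By \cite[Theorem 1.1]{DMR},
\[
\TV(\cN(0,C_0),\cN(0,C_1))\ge\tfrac1{100}\min\{1,\|C_0^{-1/2}C_1C_0^{-1/2}-I\|\hs\}.
\]
Consequently,
\[
\TV(\nu_\omega,\nu_{\omega'})\gtrsim\min\{1,n\lambda\varrho a\,\mathrm{Ham}(\omega,\omega')^{1/2}\}\gtrsim\mathrm{Ham}(\omega,\omega')/D^2 .
\]
Let $\hat\omega$ minimize $\TV(\nu(\Pi),\nu_{\hat\omega})$. By \eqref{eq:sym}, $\TV(\nu_{\hat\omega},\nu_\omega)\le4\err(\Pi)$. Combining the bounds proves (i).\qed

\paragraph{Proof for (ii)}
Let $s=D^{-1/2}\sum_j\omega_j\varphi_j$, with independent uniform signs $\omega_j$. Build $s'$ independently in the same way, on a level with at least $10n^2$ Haar functions. Both functions have mean zero and take values $\pm1$. Consider the alternative
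\[
p(x\mid z)=p_0(x\mid z)+\varrho\,s'(z_2)s(x)\ge0 .
\]
Its operator is $Ef=E_0f+\varrho\ip sf_2s'$. The two terms are orthogonal, so $\|Ef\|_2^2=\|E_0f\|_2^2+\varrho^2\ip sf_2^2$, and the alternative belongs to $\mathcal P$.

Under $p_0$, let the oracle be exact. Under the alternative, let it return $E_0h$ if $\varrho|\ip sh_2|\le\xi\|h\|_2$, and $Eh$ otherwise. Both oracles have the required accuracy.

With probability at least $0.9$, the $n$ values of $z_2$ lie in the supports of distinct Haar functions of $s'$. On that event, the signs $s'(z_2)$ at these points are independent and uniform. So for each $s$, averaging over $s'$ gives exactly the null law there. We can therefore couple the alternative sample with a null sample that is independent of $s$, so that they agree with probability at least $0.9$. Use the same internal randomness in both executions of the procedure.

The queries of the null execution are independent of $s$. By Hoeffding's inequality, the probability that some such query has $\varrho|\ip sh_2|>\xi\|h\|_2$ is at most
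\[
2q\exp\big(-D\xi^2/(2\varrho^2)\big)\le2q\exp(-c'n\xi^2\eps^2)\le0.1
\]
when $C$ is large. Thus the two executions return the same $\Pi$ with probability at least $0.8$.

The variance of $D^{-1/2}\sum_j\omega_j\theta_j$ under $\nu_P$ is $(1+n\lambda\varrho^2)^{-1}$ for the null and $(1+2n\lambda\varrho^2)^{-1}$ for the alternative. Their ratio is at least $3/2$, so the two Gaussians are a constant apart in total variation. By \eqref{eq:sym}, whenever the outputs agree, the two values of $\err(\Pi)$ sum to at least a positive constant. Hence the expected error is bounded below either under the null or under some alternative $(s,s')$.\qed

\end{document}
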